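# When Is a Linear Head Enough? Classifying the Features that Suffice for Non-Decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is often adapted to imbalanced data by freezing its features and fine-tuning a linear head for a metric such as worst-case recall. We determine when a linear head can match the best classifier of those features. We assume that the class densities are continuous and positive on a common connected open set, with no density ratio locally constant, and we set aside the case in which all ratios depend on a single index.

For $K\ge4$ classes, linear heads are optimal for all continuous monotone recall metrics if and only if the posterior is proportional to $\exp(f_k/\ell)$ or to $\ell_k^{\alpha}$, with $f_k,\ell,\ell_k$ affine. In both cases, adjusting $K$ scalars already attains the optimal value. For $K=3$, further solutions arise from plane cubic curves.

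The result is stable. Suppose that $K\ge4$ and that the features are smooth and uniformly non-degenerate on a bounded convex domain. If linear heads have regret at most $\varepsilon$ for every weighted mean recall, then $K$ scalars give regret $O(\varepsilon^{1-\nu})$, where $\nu\to0$ as the smoothness grows. Finally, when coverage terms enter the objective, only the exponent $\alpha=1$ survives.

## 1. Introduction

Accuracy can hide poor performance on rare classes. Classifiers for long-tailed data are therefore judged by the G-mean, the H-mean or the minimum of their recalls, sometimes under constraints on how often each class is predicted. These are **Non-Decomposable Metrics (NDM)**. Training a network for each metric (Narasimhan & Menon, 2021) is expensive, so it is attractive to learn features once and refit only the last layer. Two-stage long-tailed learning (Kang et al., 2020; Zhong et al., 2021) and last-layer retraining (Kirichenko et al., 2023) work this way. SelMix (Ramasubramanian et al., 2023) proposes one pre-trained model for a whole range of NDM, and steers mainly its linear head by mixing selected class pairs.

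The later analysis of SelMix (Ramasubramanian et al., 2024) proves convergence to the best head under concavity and alignment assumptions. It does not ask whether the best head is an optimal classifier. Optimal classifiers for NDM are built from cost-sensitive rules in the posterior (Narasimhan et al., 2022), and these rules need not be linear in the features. For recall metrics, a well-specified softmax model is sufficient, which is the basis of logit adjustment (Menon et al., 2021). Recent work studies loss weights for last-layer retraining (Stromberg et al., 2025) and the limits of class-wise offsets (Wang et al., 2026). We know of no necessary and sufficient condition on the features.

In this paper we give one, for frozen features that satisfy the regularity assumption of Sec. 2. Outside the single-index case, we prove the following.

- **Classification (Theorem 3.1).** For $K\ge4$, exactly two families of posteriors make linear heads optimal for every recall metric. One is handled by an additive adjustment of the class scores, and the other by a multiplicative adjustment. So either some recall metric is out of reach of every head, or $K$ scalars do all that fine-tuning the head could do.
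- **Stability (Theorem 4.1).** For $K\ge4$ and smooth, non-degenerate features on a bounded convex domain, this conclusion survives when optimality is only approximate.
- **Coverage (Theorem 4.2, Proposition 4.3).** Heads are optimal for all objectives that are linear in recall and coverage only if the posterior is linear-fractional. On softmax features, no head is optimal for mean recall under a binding coverage constraint.

Both adjustments have familiar counterparts: logit adjustment, and the per-class weight rescaling of Kang et al. (2020). Posteriors of power form also appear in discrete choice (Fosgerau & Bierlaire, 2009). What is new is that there are no other possibilities.

The proof uses web geometry. Optimality forces the log-ratios of any three classes to have hyperplanes as level sets, and these three functions sum to zero. In the plane, such triples are described by the theorem of Graf & Sauer (1924); see Blaschke & Bol (1938) and Pereira & Pirio (2015). We reprove that theorem in the global, $d$-dimensional form that we need, using the classical grid argument also found in Green & Tao (2013). Our contributions are the link to classification, the rigidity for four or more classes, and the stability and coverage results.

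## 2. Problem Setup

A frozen extractor maps an instance to a feature $z\in\mathbb R^d$. Class $k\in[K]$ has prior $\pi_k>0$ and feature density $p_k$. We write
$$p=\sum_k\pi_kp_k,\qquad \eta_k=\frac{\pi_kp_k}{p},\qquad L_{ij}=\log\frac{p_i}{p_j}.$$
The following assumption holds throughout.

**Assumption 2.1.** There is a connected open set $\Omega\subseteq\mathbb R^d$ on which every $p_k$ is continuous and positive, and outside which every $p_k$ is zero. No $L_{ij}$ with $i\ne j$ is constant on a nonempty open set.

We assume no relation between $d$ and $K$.

A classifier $h$ is a possibly randomized function of $z$. Its confusion matrix is $C_{ij}[h]=\mathbf P(y=i,h(z)=j)$. Its recalls are $\mathrm{rec}_k[h]=C_{kk}[h]/\pi_k$, and its coverages are $\mathrm{cov}_k[h]=\sum_iC_{ik}[h]$. A **linear head** is a classifier $\operatorname{argmax}_ks_k(z)$ with affine scores $s_k$, where ties go to the smallest index. We say that **heads are optimal** for a metric if its supremum over linear heads equals its supremum over all classifiers.

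A **recall metric** is a continuous nondecreasing function of the recall vector. Weights $w\in(0,\infty)^K$ give four standard families, the weighted mean, G-mean, H-mean and worst-case recall:
$$\sum_kw_k\mathrm{rec}_k,\qquad \prod_k\mathrm{rec}_k^{w_k},\qquad \Big(\sum_k\frac{w_k}{\mathrm{rec}_k}\Big)^{-1},\qquad \min_kw_k\mathrm{rec}_k. \tag{1}$$
Up to scale, the first family is accuracy under all label shifts.

A continuous function $u$ on $\Omega$ is **flat** if, for each of its values $t$, some nonconstant affine function $f_t$ satisfies $\operatorname{sign}(u-t)=\operatorname{sign}f_t$ on $\Omega$. We call the hyperplanes $\{f_t=0\}$ the **leaves** of $u$.

## 3. Linear Heads for Optimizing NDM

We define four types of features. Below, $\mu$ is an arbitrary positive function shared by all classes. The functions $f_k,\ell,\ell_k$ are affine, and $\ell,\ell_k$ are positive on $\Omega$.

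- **Additive:** $p_k=\mu\exp(f_k/\ell)$.
- **Multiplicative:** $p_k=\mu\,\ell_k^{\alpha}$ for one real number $\alpha\ne0$.
- **Single-index:** $L_{12}$ is flat, and every $L_{ij}$ with $i\neq j$ is a strictly monotone function of $L_{12}$.
- **Cubic:** $K=3$, and $L_{12},L_{23},L_{31}$ are abelian integrals on a plane cubic curve (Definition C.1; see Sec. 4.1 for an example).

**Theorem 3.1.** *Under Assumption 2.1, consider the following statements.*

1. *Heads are optimal for every recall metric.*
2. *Heads are optimal for all members of at least one family in (1).*
3. *The features are additive, multiplicative, single-index or cubic.*

*Then 1 implies 2, and 2 implies 3. Statement 3 implies 1, provided in the cubic case that $\Omega$ is convex.*

For the first two types, the optimal heads can be written down. They have one parameter per class:
$$\operatorname{argmax}_k\,(f_k+b_k\ell),\ \ b\in\mathbb R^K,\qquad\text{or}\qquad \operatorname{argmax}_k\,\operatorname{sign}(\alpha)\,a_k\ell_k,\ \ a\in(0,\infty)^K. \tag{2}$$
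We call either set of heads a **$K$-scalar family**.

**Corollary 3.2.** *Let $K\ge4$, and suppose that the features are not single-index. Exactly one of the following holds.*

- *Each family in (1) contains a metric on which all linear heads fall short of the optimum by a fixed positive amount.*
- *A single $K$-scalar family has the optimal supremum for every recall metric.*

*If $\Omega=\mathbb R^d$, the second alternative holds exactly when the posterior is a softmax of affine logits.*

With two classes, any strictly monotone link applied to a linear score is harmless. With more classes, the identities $L_{ij}+L_{jk}+L_{ki}=0$ tie the links together and remove almost all of this freedom.

## 4. Further Analysis

### 4.1. The Three-Class Exception

Let $\Omega$ be a small disc around $(-1,0)$. Let $t_1(z)<t_2(z)<t_3(z)$ be the roots of
$$t^3+z_1t+z_2=0 .$$
The roots sum to zero, so we may take $(L_{12},L_{23},L_{31})=(t_1,t_2,t_3)$ up to normalizing constants. Each level set is a line $t^3+tz_1+z_2=0$. This is the cubic type for the curve $y=x^3$, so heads are optimal for every recall metric.

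Here no $K$-scalar family is enough. In such a family, $s_1-s_2$ stays in a fixed two-dimensional space of affine functions. That space contains at most three of the functions $t^3+tz_1+z_2$, while optimality requires every leaf of $L_{12}$ (see Lemma B.1). So the condition $K\ge4$ in Corollary 3.2 is necessary.

### 4.2. Approximately Optimal Heads

**Theorem 4.1.** *Let $K\ge4$ and $d\geq 3$, and let $\Omega$ be bounded and convex. Fix $B\ge1$, $\nu\in(0,1)$ and an integer $m\ge(d+3)/\nu$. Assume that on $\Omega$:*

- *$1/B\le p_k\le B$ for all $k$;*
- *the derivatives of each $L_{ij}$ up to order $m$ are continuous and bounded by $B$;*
- *for all distinct $i,j,k,l$, the $d\times3$ matrix $(\nabla L_{il},\nabla L_{jl},\nabla L_{kl})$ has least singular value at least $1/B$.*

*Let $\varepsilon>0$. Suppose that for every $w$ in the probability simplex, some linear head is within $\varepsilon$ of the optimum of $\sum_kw_k\mathrm{rec}_k$. Then there is one $K$-scalar family with the following property. For every classifier $h$, some member $h'$ of the family satisfies*
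$$\mathrm{rec}_k[h']\ \ge\ \mathrm{rec}_k[h]-C\varepsilon^{1-\nu}\qquad\text{for all }k,$$
*where $C$ depends only on $\Omega,K,B,m$.*

In particular, the family is $C\varepsilon^{1-\nu}$-optimal for worst-case recall and for every weighted mean recall. Its members are themselves heads, so its worst regret over $w$ is at least that of heads. The exponent is therefore optimal up to $\nu$.

### 4.3. Extension to Coverage Constraints

SelMix handles coverage constraints through a Lagrangian, whose weighted form is
$$\sum_kw_k\mathrm{rec}_k+\sum_k\lambda_k\mathrm{cov}_k,\qquad w_k>0,\ \lambda_k\ge0. \tag{3}$$

**Theorem 4.2.** *If the features are not single-index, the following are equivalent.*

1. *Heads are optimal for every objective (3).*
2. *The features are multiplicative with $\alpha=1$.*
3. *Heads are optimal for every linear function of the confusion matrix.*

The softmax model therefore fails for some objective (3). It also fails for the specific constrained objective used to evaluate SelMix.

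**Proposition 4.3.** *Let $p_k=\mu e^{f_k}$, where the $f_k$ are affine and their gradients do not all lie on one line. Fix $0<\tau<1$, and maximize mean recall subject to $\mathrm{cov}_k\ge\tau/K$ for all $k$. If the unconstrained optimal classifier is infeasible, then the supremum over feasible linear heads is strictly below the constrained optimum.*

This covers Gaussian classes with a common covariance and distinct, non-collinear means.

## 5. Conclusion and Discussion

We have classified the regular features on which linear heads are optimal for all recall metrics. With at least four classes and more than one index, $K$ scalars are then enough. Coverage terms require more: the features must encode the posterior linear-fractionally, and encoding its logarithm does not suffice.

These results concern population performance with a frozen backbone. They do not cover features supported on a curved lower-dimensional set, or classes with different supports. The constant in Theorem 4.1 depends on the dimension and on the number of classes. When all heads are far from optimal, fine-tuning may still beat a scalar adjustment, and our results do not bound that gain.

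# Appendix

## A. Notation and Classical Facts

Let $\mathcal A$ be the space of affine functions on $\mathbb R^d$. We regard a hyperplane as a point of the projective space $\mathbb P(\mathcal A)$. The probability simplex is $\Delta_{K-1}$.

A flat function $u$ is an open map, and its leaves do not meet in $\Omega$. The leaf depends continuously on the level. Indeed, if $t_n\to t$, any limit of the normalized $f_{t_n}$ is nonnegative on $\{u>t\}$ and nonpositive on $\{u<t\}$, so it is a multiple of $f_t$.

We use four classical results.

- **Chasles.** If two plane cubics meet in exactly nine distinct points, every cubic through eight of them contains the ninth.
- **Pexider.** Let $\phi_1,\phi_2,\phi_3$ be continuous near $0$ and vanish at $0$. If $\phi_1(a)+\phi_2(b)+\phi_3(-a-b)=0$ for small $a,b$, then $\phi_m(t)=\kappa t$ near $0$ with a common $\kappa$.
- **Knaster–Kuratowski–Mazurkiewicz (KKM).** Let $S_1,\dots,S_K\subseteq\Delta_{K-1}$ be closed. If each $c\in\Delta_{K-1}$ lies in some $S_k$ with $c_k>0$, then $\bigcap_kS_k\neq\emptyset$.
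- **Remez** (Brudnyi & Ganzburg, 1973). A polynomial bounded by $1$ on half the volume of a ball is bounded on the whole ball by a constant depending only on its degree and the dimension.

## B. From Metrics to Flat Functions

**Lemma B.1.** *Let $G_1,\dots,G_K$ be continuous and integrable on $\Omega$, and let $A_k$ be the open set where $G_k$ is the strict maximum. Suppose that linear heads $h_n$ satisfy $\int G_{h_n(z)}(z)\,dz\to\int\max_kG_k$. If $i\ne j$ and $A_i,A_j$ are nonempty, then some affine $f$ is positive on $A_i$ and negative on $A_j$. It can be taken to be a limit of normalized score differences $s_i-s_j$ of the $h_n$.*

*Proof.* Never predicting $k$ on a given closed ball in $A_k$ costs a fixed positive amount. So for large $n$, the head $h_n$ predicts $k$ somewhere in that ball. In particular it uses both labels $i$ and $j$, so its score difference $f_n=s_i-s_j$ is nonzero.

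Pass to a subsequence with $f_n/\|f_n\|\to f\neq0$. If $f<0$ at a point of $A_i$, then $h_n$ eventually avoids $i$ on a fixed ball in $A_i$, which is impossible. Thus $f\ge0$ on $A_i$, and likewise $f\le0$ on $A_j$. Both inequalities are strict because the sets are open. □

**Lemma B.2.** *Let $u$ be continuous on $\Omega$ and nonconstant on every nonempty open subset. Suppose that whenever $\{u>t\}$ and $\{u<t\}$ are both nonempty, some affine $f_t$ is positive on the first and negative on the second. Then $u$ is flat.*

*Proof.* Suppose that $z$ minimizes $u$ on a ball centered at $z$. Take $t_n\downarrow u(z)$ such that the unit gradients of $f_{t_n}$ converge to some $v$. Since $f_{t_n}(z)<0$, every $y$ in the ball with $v\cdot(y-z)<0$ eventually has $f_{t_n}(y)<0$, and hence $u(y)\le t_n$. So $u$ is constant on a half-ball, a contradiction. Similarly, $u$ has no local maximum.

Hence, if $u(z)=t$, both $\{u>t\}$ and $\{u<t\}$ accumulate at $z$, and so $f_t(z)=0$. □

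**Lemma B.3.** *Let $q_1,\dots,q_K$ be positive continuous functions whose pairwise ratios have null level sets. For $c\in\Delta_{K-1}$, put $h_c=\operatorname{argmax}_kc_kq_k$. Suppose that each $h_c$ is within $\delta\ge0$ of the optimum of $\sum_kc_k\mathrm{rec}_k$. Then for every classifier $h$ and every $\delta'>\delta$, some $c$ with positive entries satisfies $\mathrm{rec}_k[h_c]\ge\mathrm{rec}_k[h]-\delta'$ for all $k$.*

*Proof.* Ties are null, so $c\mapsto\mathrm{rec}[h_c]$ is continuous by dominated convergence. The sets $S_k=\{c:\mathrm{rec}_k[h_c]\ge\mathrm{rec}_k[h]-\delta\}$ are therefore closed. They satisfy the KKM condition because $\sum_kc_k(\mathrm{rec}_k[h_c]-\mathrm{rec}_k[h])\ge-\delta$. Take a common point and perturb it into the interior of the simplex. □

## C. Systems of Flat Functions

### C.1. Three Functions

Let $V\subseteq\mathcal A$ be three-dimensional, and let $F$ be a cubic form on $V$. In an affine chart $(x,y)$ of $\mathbb P(V)$, put
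$$\omega=dx/F_y=-dy/F_x .$$
Because $F$ has degree three, $\omega$ is independent of the chart up to a constant factor. It is analytic and nonzero at the smooth points of $\{F=0\}$. For $z\in\Omega$, write $z^\perp=\{f\in\mathbb P(V):f(z)=0\}$.

**Definition C.1.** A triple $(u_1,u_2,u_3)$ with zero sum is **cubic** if there are $V,F,\omega$ as above with two properties:

- For every $z\in\Omega$, the set $z^\perp$ is a line on which $F$ has three simple real zeros $\gamma_1(z),\gamma_2(z),\gamma_3(z)$, continuous in $z$.
- $du_m=\gamma_m^*\omega$ for $m=1,2,3$.

Such functions are real analytic, by the implicit function theorem. Moreover, $\nabla u_m(z)$ is nonzero and normal to the hyperplane $\gamma_m(z)$. To see this, parametrize the curve locally as $f_\tau$ and differentiate $f_{\tau(z)}(z)=0$. This gives $\nabla f_\tau=-(\partial_\tau f_\tau)(z)\,\nabla\tau$, and $\nabla f_\tau\ne0$.

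**Lemma C.2** (cf. Graf & Sauer, 1924). *Let $u_1,u_2,u_3$ be flat on $\Omega$ with zero sum. Either they have the same leaves, or the triple is cubic. If its cubic consists of three lines, then*
$$u_m=f_m/\ell\quad(m=1,2,3)\qquad\text{or}\qquad u_m=\alpha\log(\ell_m/\ell_{m+1})\quad(m=1,2,3), \tag{4}$$
*where indices are taken modulo 3, the $f_m,\ell,\ell_m$ are affine, and $\ell,\ell_m>0$ on $\Omega$.*

*Proof.* If two of the leaves through a point coincide, the third function is constant on that leaf, so all three coincide. Otherwise the three are distinct, and we call the point *split*. Split points form an open set. Suppose that $z_0$ is split, and subtract constants so that $u_m(z_0)=0$.

**Step 1: collinearity.** Let $P_m(t)\in\mathbb P(\mathcal A)$ be the leaf of $u_m$ at level $t$. Choose $\delta>0$ so small that the three arcs $P_m([-\delta,\delta])$ are disjoint, and that the hyperplanes $P_1(t_1)$ and $P_2(t_2)$ meet near $z_0$ whenever $|t_1|,|t_2|\le\delta$.

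Let $t_1+t_2+t_3=0$ with all $|t_m|\le\delta$. Then $u_3=t_3$ on the part of that intersection inside $\Omega$. So $P_3(t_3)$ contains the intersection, and the three points $P_m(t_m)$ lie on a line $\Lambda(t)\subset\mathbb P(\mathcal A)$. Different $t$ give different lines, since the common zeros of $\Lambda(t)$ in $\Omega$ determine $t$.

**Step 2: a plane cubic contains the arcs.** Put $\sigma=\delta/N$ for a large integer $N$. Suppose that sets $J_1,J_2,J_3$ of integers in $(-N,N)$ contain $\{0\},\{0\},\{0,1\}$ respectively, and obey this rule:

> If $n_1+n_2+n_3=0$ with all $|n_m|<N$, two of the $n_m$ belong to their sets, and the third is adjacent to a member of its set, then the third also belongs to its set.

The triples $(-1,0,1)$, $(0,-1,1)$, $(1,-1,0)$, $(-1,1,0)$, $(1,0,-1)$ put $\pm1$ in every set. Permutations of $\pm(n+1,-n,-1)$ then fill each set by induction.

First take a projective plane containing $\Lambda(0)$ and $P_3(\sigma)$. Let $J_m$ consist of those $n$ for which $P_m(n\sigma)$ lies in the plane. The rule holds by Step 1. Letting $N\to\infty$ and using compactness, we get a plane $\mathbb P(V)$ containing all three arcs.

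Next, for $n_1+n_2+n_3=0$, consider the nine distinct points $P_m((n_m+e)\sigma)$ with $e\in\{-1,0,1\}$. They form the intersection of two triples of lines $\Lambda(\sigma(n+v))$. In one triple $v$ runs over the cyclic shifts of $(1,-1,0)$, and in the other over their negatives. So Chasles' theorem applies to these nine points.

Choose a nonzero cubic form vanishing at
$$P_1(0),\ P_1(\pm\sigma),\ P_2(0),\ P_2(\pm\sigma),\ P_3(-\sigma),\ P_3(0),\ P_3(2\sigma).$$
By Chasles, it also vanishes at $P_3(\sigma)$. Let $J_m$ consist of those $n$ for which it vanishes at $P_m(n\sigma)$ and at $P_m((n\pm1)\sigma)$. The initial condition holds, and Chasles gives the rule. Normalizing and letting $N\to\infty$, we get a cubic form $F\ne0$ that vanishes on the arcs.

**Step 3: the zeros are simple.** Each $z^\perp$ is a line, because $V$ contains two leaves of $u_1$, and these have no common zero in $\Omega$. Each arc meets $z_0^\perp$ only at level $0$. If $F$ vanished on $z_0^\perp$, the residual conic would contain the arcs. It would then contain every line $\Lambda(t)$, which is impossible. So the three leaves through $z_0$ are simple zeros of $F$ on $z_0^\perp$, and the leaves $\gamma_m(z)$ through $z$ are analytic in $z$ near $z_0$.

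**Step 4: Abel's relation.** Choose a chart in which the $\gamma_m(z)=(x_m,y_m)$ are finite and $z^\perp$ is the line $y=ax+b$. Put $G(x)=F(x,ax+b)$. From $dx=F_y\omega$ and $dy=-F_x\omega$ we get
$$\gamma_m^*\omega=-\frac{x_m\,da+db}{G'(x_m)} .$$
Since $G$ is a cubic with roots $x_m$, Lagrange interpolation gives $\sum_m1/G'(x_m)=\sum_mx_m/G'(x_m)=0$. Hence $\sum_m\gamma_m^*\omega=0$.

The functions $\phi_m(t)=\int_{P_m(0)}^{P_m(t)}\omega$ therefore satisfy Pexider's equation. They are injective near $0$, so $\phi_m(t)=\kappa t$ with $\kappa\ne0$. After rescaling $\omega$, we have $du_m=\gamma_m^*\omega$ near $z_0$.

Let $T$ be the component of the split set that contains $z_0$. The argument so far applies at each point of $T$, so $u_m$ and $\gamma_m$ are analytic on $T$. By the identity theorem, the $\gamma_m$ stay on the same curve $\{F=0\}\subset\mathbb P(V)$. Step 3 shows that they remain simple zeros, and the identity theorem extends $du_m=\gamma_m^*\omega$ to $T$. Thus the triple is cubic on $T$.

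**Step 5: three lines.** Suppose that the cubic consists of three lines. Their intersection points are singular, so as affine functions they have no zero in $T$.

If the lines share a point $\ell$, write them as $\operatorname{span}(\ell,f_m)$ with $\sum_mf_m=0$, and put $v_m=f_m/\ell$. Otherwise write them as $\operatorname{span}(\ell_m,\ell_{m+1})$, and put $v_m=\log(\ell_m/\ell_{m+1})$. In both cases, choose signs so that $\ell,\ell_m>0$ on $T$.

The $v_m$ sum to zero and have the same leaves as the $u_m$. By Pexider and analyticity, $u_m=\kappa v_m+\text{const}$ on $T$, with a common $\kappa$. Absorbing the constants gives (4) on $T$.

**Step 6: $T=\Omega$.** Otherwise there is a point $z_*\in\Omega\cap\partial T$. It is not split; let $\ell$ be its common leaf. Take a ball $U\subseteq\Omega$ around $z_*$.

If a point is not split, neither is any point of its leaf. So for $z\in T\cap U$, the part of its $u_1$-leaf inside $U$ lies in $T$. Letting $z\to z_*$, we see that every $y\in U\cap\{\ell=0\}$ is a limit of points of $T$.

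Along such a sequence, all three zeros $\gamma_m$ tend to $\ell$. Hence $F$ vanishes to order at least three at $\ell$ along the line $y^\perp$. Infinitely many lines $y^\perp$ occur, since any $f\in V\setminus\mathbb R\ell$ vanishes on at most a proper affine subspace of $\{\ell=0\}$. So $\ell$ is a triple point, and the cubic consists of three lines through it. These lines are real and distinct by Step 3.

Step 5 now gives $u_1=f_1/\ell$ on $T$, with $f_1\notin\mathbb R\ell$. This is unbounded near any such $y$ with $f_1(y)\ne0$, contradicting the continuity of $u_1$. □

### C.2. Any Number of Functions

**Theorem C.3.** *Let $\theta_1,\dots,\theta_K$ be functions on $\Omega$ whose differences $L_{ij}=\theta_i-\theta_j$ are flat for all $i\neq j$. Then the system $(e^{\theta_k})$ is single-index, additive or multiplicative, or else $K=3$ and it is cubic.*

*Proof.* Regard the pairs $ij$ as the edges of a complete graph. By Lemma C.2, each triangle is either cubic, which we call *split*, or has the same leaves on all three edges. If no triangle is split, all edges have the same leaves, and the system is single-index.

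So assume that a split triangle exists and that $K\ge4$. Then every edge lies in a split triangle. Otherwise, for some edge $ij$, all edges $ik$ would have the leaves of $ij$, and then so would every edge. Thus each $L_{ij}$ is analytic with nonzero gradient, and its leaves lie on one irreducible component of a plane cubic.

**Step 1: these components are lines.** Suppose that one of them, $Q$, has degree at least two. Fix $z_0\in\Omega$.

Consider a split triangle with an edge on $Q$. Its plane is the span of $Q$, and its cubic contains $Q$. So $Q\cap z_0^\perp$ consists of $\deg Q$ of the three simple zeros. These are smooth points of the cubic, so the corresponding edges lie on $Q$.

We may therefore label one such triangle $123$, with edges $12$ and $13$ on $Q$. Call an edge *red* if it lies on $Q$ and its leaf through $z_0$ is that of $12$. Define *blue* in the same way using $13$, and call all other edges *green*. By the previous paragraph, a triangle containing a red or blue edge is either monochromatic or has one edge of each colour. In particular, $23$ is green.

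If $14$ were red, then $24$ would be red and $34$ green. Triangle $234$ would have one red and two green edges, which is impossible. By symmetry, $14$ is not blue. So $14$ is green, $24$ is blue and $34$ is red.

Evaluate gradients at $z_0$ in the identity $L_{12}+L_{24}=L_{13}+L_{34}$. The red and blue normals are independent, so
$$\nabla L_{24}(z_0)=\nabla L_{13}(z_0).$$
Now let $\omega$ and $\omega'$ belong to the cubic triples $(L_{12},L_{23},L_{31})$ and $(L_{12},L_{24},L_{41})$. Both pull back to $dL_{12}$ along the red arc. They are rational forms on the irreducible curve $Q$, so they agree on all of $Q$. Pulling them back along the blue arc gives
$$\nabla L_{24}(z_0)=\nabla L_{31}(z_0).$$
Together these force $\nabla L_{13}(z_0)=0$, a contradiction.

**Step 2: all edges have one form.** Every split cubic now consists of three lines. By (4), each $L_{ij}$ is either *rational*, of the form $f/\ell$, or *logarithmic*, of the form $\alpha\log(\ell/\ell')$.

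Homogenize, so that affine functions become linear forms on $\mathbb R^{d+1}$. Consider a function $R+\sum_ma_m\log\ell_m$, with $R$ rational and the $\ell_m$ pairwise non-proportional. It determines the $a_m$, which are the residues of its derivative along a generic line. Hence it also determines $R$ up to a constant.

It follows that if two edges of a triangle have the same form, so does the third. Among any three edges two have the same form, so every triangle is of one form. Hence all edges are.

**Step 3: assembly.** Suppose that all edges are rational. In a triangle, the pole of each edge must be cancelled by another edge, so the three denominators are proportional. Hence $L_{k1}=f_k/\ell$ with a common $\ell$, and the system is additive.

Suppose that all edges are logarithmic. Take a split triangle $123$, so that $L_{ij}=\alpha\log(\ell_i/\ell_j)$ for $i,j\le3$. For $k\ge4$, let $D$ be the formal sum of the residues of $L_{k1}+\alpha\log\ell_1$. Its coefficients add up to $\alpha$. For each $i\le3$, the sum $D-\alpha[\ell_i]$ lists the residues of $L_{ki}$, so it has exactly two nonzero terms.

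If $D$ had two or more terms, it would have to contain every $[\ell_i]$ with $i\le3$. It would then equal $\alpha([\ell_1]+[\ell_2]+[\ell_3])$, whose coefficients add up to $3\alpha$. So $D=\alpha[\ell_k]$ for a single positive affine function $\ell_k$. After rescaling $\ell_k$, we have $L_{k1}=\alpha\log(\ell_k/\ell_1)$, and the system is multiplicative. □

## D. Proofs for Section 3

### D.1. Proof of Theorem 3.1

Statement 1 clearly implies statement 2.

**2 implies 3.** Fix $i\ne j$ and a level $t$ in the interior of the range of $L_{ij}$. Put $c_i=1$ and $c_j=e^t$. Let $r$ be the recall vector of the rule that predicts $i$ on $\{L_{ij}>t\}$ and $j$ elsewhere. Then $r_i,r_j>0$, and $r$ maximizes $c_i\mathrm{rec}_i+c_j\mathrm{rec}_j$. We show that heads approach this maximum.

Let $\mathcal R$ be the closure of the set of recall vectors of heads. The vector $r^\delta=(1-\delta)r+(\delta/K)\mathbf 1$ is achieved by a randomized classifier.

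For the worst-case family, the weights $w_k=1/r^\delta_k$ give a point of $\mathcal R$ that dominates $r^\delta$. We then let $\delta\to0$.

The other three families are increasing transforms of $\sum_kw_k\phi(\mathrm{rec}_k)$, where $\phi(x)$ is $x-1$, $\log x$ or $1-1/x$. Each $\phi$ is concave and nonpositive on $[0,1]$. Take $w_m=c_m/\phi'(r_m)$ for $m\in\{i,j\}$, and $w_k=\delta^2$ otherwise. Some $\tilde r\in\mathcal R$ satisfies
$$\sum_{m\in\{i,j\}}w_m\phi(\tilde r_m)\ \ge\ \sum_kw_k\phi(\tilde r_k)\ \ge\ \sum_kw_k\phi(r_k^\delta)=\sum_{m\in\{i,j\}}w_m\phi(r_m)-o(1)$$
as $\delta\to0$. By concavity, $c_i\tilde r_i+c_j\tilde r_j\ge c_ir_i+c_jr_j-o(1)$.

Now apply Lemma B.1 with $G_i=p_i$, $G_j=e^tp_j$ and all other $G_k=0$. Lemma B.2 shows that $L_{ij}$ is flat. Theorem C.3 then gives statement 3.

**3 implies 1.** We show that $h_c=\operatorname{argmax}_kc_kp_k$ agrees almost everywhere with a linear head whenever $c$ has positive entries. Ties are null for all four types, so Lemma B.3 with $\delta=0$ then finishes the proof.

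*Additive and multiplicative.* Use (2) with $b_k=\log c_k$ or with $a_k=c_k^{1/\alpha}$.

*Single-index.* Each class wins on an interval of values of $L_{12}$. Let the successive winners be $k_0,\dots,k_n$, with breakpoints $t_1<\dots<t_n$. Give $k_0$ the score $0$, give $k_r$ the score $f_{t_1}+\dots+f_{t_r}$, and give the other classes the score $-1$.

*Cubic, with $\Omega$ convex.* We first check that each $u_m$ is flat. As $y$ moves in the convex set $\Omega\cap\{\gamma_m(z)=0\}$, the point $\gamma_m(z)$ remains a zero of $F$ on $y^\perp$. So $\gamma_m(y)=\gamma_m(z)$ by continuity. Thus a segment in $\Omega$ along which the derivative of $u_m$ vanishes somewhere lies in one such hyperplane, and $u_m$ is constant on it. On every other segment, $u_m$ is strictly monotone. Hence $u_m(y)-u_m(z)$ has the sign of $\nabla u_m(z)\cdot(y-z)$, and $u_m$ is flat.

Choose affine functions $f_{ij}$, possibly constant, with the sign of $c_ip_i-c_jp_j$ on $\Omega$.

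Suppose that all three classes tie at some point $z$. Then $f_{12},f_{23},f_{31}$ are distinct points of $z^\perp$, so they satisfy a linear relation with nonzero coefficients. Where exactly one of them vanishes, the other two have opposite signs. So the coefficients have the same sign. After positive rescaling, the three functions sum to zero, and we can write $f_{ij}=s_i-s_j$.

Suppose instead that there is no triple tie. If two classes tie for the maximum somewhere, they do so on their whole leaf, by connectedness. This cannot happen for all three pairs. If it did, the convex set where class 3 is maximal would contain points on both sides of $\{f_{12}=0\}$, and hence a triple tie.

Say that classes 2 and 3 never tie for the maximum. For $k=2,3$, the winner is then constant on the convex set $\Omega\cap\{f_{k1}>0\}$. So the cell of $k$ is either that set or empty. Take $s_1=0$, and take $s_k=f_{k1}$ or $s_k=-1$ accordingly. □

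### D.2. Proof of Corollary 3.2

The two alternatives exclude each other. If the first fails, statement 2 of Theorem 3.1 holds, so the features are additive or multiplicative. For these types, the proof above used only the heads (2).

On $\mathbb R^d$, every positive affine function is constant. Together with Assumption 2.1, this rules out the multiplicative type. It also makes $\ell$ constant in the additive type. □

## E. Proof of Theorem 4.1

Implied constants depend only on $\Omega,K,B,m$. We may assume that $\varepsilon$ is small. Put
$$r=\varepsilon^{1/(2m)},\qquad \rho=\sqrt\varepsilon\,r^{-d-3},$$
so that $r^m=\sqrt\varepsilon$ and $\rho^2=\varepsilon^{1-(d+3)/m}\le\varepsilon^{1-\nu}$.

**Step 1: level sets are nearly flat.** Let $\Pi_{ij}$ be the orthogonal projection onto $(\nabla L_{ij})^\perp$, and put $E_{ij}=\Pi_{ij}\nabla^2L_{ij}\Pi_{ij}$. We claim that
$$|E_{ij}|+|\nabla E_{ij}|\lesssim\rho\quad\text{on }\Omega. \tag{5}$$

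First let $z$ be at distance at least $2r$ from $\partial\Omega$, and put $t=L_{ij}(z)$. Use coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $z$, with $y$ along $\nabla L_{ij}(z)$. In the cylinder $|x|,|y|\le r$, the level set is a graph $y=\zeta(x)$. Here $|\zeta|\le r/2$, the derivatives of $\zeta$ up to order $m$ are bounded, and $|E_{ij}(z)|\lesssim|\nabla^2\zeta(0)|$.

Take $w$ supported on $\{i,j\}$ with $w_j/w_i=e^t$. On the cylinder, $|w_ip_i-w_jp_j|\gtrsim|y-\zeta(x)|$. Take a head with regret at most $\varepsilon$, and let $f=s_i-s_j$. The head avoids $i$ where $f<0$ and avoids $j$ where $f>0$. If $f\equiv0$, it avoids one of the two labels everywhere.

Unless $\partial_yf>0$, almost every vertical segment therefore contributes regret $\gtrsim r^2$. The total would be $\gtrsim r^{d+1}\gg\varepsilon$. So $\partial_yf>0$, and $\{f=0\}$ is the graph of an affine function $\zeta_0$. Integrating along vertical segments gives
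$$\int_{|x|\le r}\min(r,|\zeta-\zeta_0|)^2\,dx\lesssim\varepsilon .$$

By Markov's inequality, and since $\varepsilon\ll r^{d+1}$, we have $|\zeta-\zeta_0|\lesssim\sqrt\varepsilon\,r^{-d}$ on half of the ball $|x|\le r$. The Taylor polynomial of $\zeta-\zeta_0$ of degree $m-1$ has remainder $O(r^m)$, so it obeys the same bound there. By Remez, it obeys the bound on the whole ball. Equivalence of norms on polynomials now yields
$$|E_{ij}(z)|\lesssim\sqrt\varepsilon\,r^{-d-2}.$$

Since $\Omega$ is bounded and convex, each of its points is within $O(r)$ of a ball of radius $r$ consisting of such points $z$. Expand $E_{ij}$ at the given point to degree $m-3$, with remainder $O(r^{m-2})$. The Taylor polynomial is $O(\sqrt\varepsilon\,r^{-d-2})$ on that ball. Equivalence of norms at scale $r$ gives (5).

**Step 2: the Hessians have a common form.** Put $\theta_k=L_{k1}$ and $n_k=\nabla\theta_k$, so that $n_1=0$. On tuples of symmetric matrices with $H_1=0$, define the linear map
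$$\mathcal T_n(H)=\big(\Pi_{ij}(H_i-H_j)\Pi_{ij}\big)_{i<j}.$$
We compute its kernel when no three of the $n_k$ are collinear. View the $H_k$ as quadratic forms and the $n_k$ as linear forms. Then $H$ is in the kernel exactly when $n_i-n_j$ divides $H_i-H_j$ for all $i\neq j$.

Taking $j=1$ gives $H_k=n_ka_k$ with $a_k$ linear. For $i,j\ge2$ we then get $a_i-a_j=\xi_{ij}(n_i-n_j)$. Summing around triangles shows that all the $\xi_{ij}$ are equal. So the kernel consists of the tuples
$$H_k=an_k^\top+n_ka^\top+\xi\,n_kn_k^\top,\qquad (a,\xi)\in\mathbb R^d\times\mathbb R,$$
and $H$ determines $(a,\xi)$.

Thus $\mathcal T_n$ has constant rank, and its pseudo-inverse is smooth in $n$. Our hypotheses confine $n$ to a compact set of such configurations. By (5),
$$\nabla n_k=an_k^\top+n_ka^\top+\xi\,n_kn_k^\top+R_k,\qquad |R_k|+|\nabla R_k|\lesssim\rho, \tag{6}$$
where $a(z)$ and $\xi(z)$ are bounded in $C^1$.

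**Step 3: $\xi$ is nearly constant.** Regard $a$ and $n=n_k$ as 1-forms, and fix a vector $v$. Equation (6) reads
$$d(n(v))=n(v)\,a+a(v)\,n+\xi\,n(v)\,n+R_kv .$$
Take the exterior derivative, use $dn=0$, and substitute this equation back in. With $b_v=d(a(v))-a(v)\,a$, we get
$$n(v)\,(da+d\xi\wedge n)+b_v\wedge n=O(\rho|v|). \tag{7}$$

At each point, (7) for $n=n_2,n_3,n_4$ and all $v$ is a linear system in $(da,d\xi,b)$. We check that the homogeneous system has only the zero solution.

Wedging with $n$ gives $da\wedge n=0$ for three independent forms $n$, so $da=0$. Next choose $v$ with $n_2(v)=n_3(v)=0$ and $n_4(v)=1$. Then $b_v$ is parallel to both $n_2$ and $n_3$, so $b_v=0$, and $d\xi$ is parallel to $n_4$. By symmetry it is also parallel to $n_3$, so $d\xi=0$. Finally, every $b_v$ is now parallel to both $n_2$ and $n_3$, so $b=0$.

By compactness, (7) therefore implies
$$|\nabla\xi|+|\nabla a-aa^\top|\lesssim\rho. \tag{8}$$

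**Step 4: integration.** By (6) and (8), the bounded functions $(\theta,n,a,\xi)$ solve the following system up to $O(\rho)$:
$$\nabla\theta_k=n_k,\qquad \nabla n_k=an_k^\top+n_ka^\top+\xi n_kn_k^\top,\qquad \nabla a=aa^\top,\qquad \nabla\xi=0 .$$
Fix $z_0\in\Omega$. Put $\xi_0=\xi(z_0)$, $\ell=1-a(z_0)\cdot(z-z_0)$ and $f_k=n_k(z_0)\cdot(z-z_0)$. Differentiation shows that an exact solution with the same values at $z_0$ is given by $\tilde\xi=\xi_0$, $\tilde a=a(z_0)/\ell$ and
$$\tilde\theta_k=\theta_k(z_0)-\frac1{\xi_0}\log\frac{\ell-\xi_0f_k}{\ell}.$$
When $\xi_0=0$, we read this as $\theta_k(z_0)+f_k/\ell$.

Restrict both solutions to a segment in $\Omega$ that starts at $z_0$. For small $\rho$, Grönwall's inequality keeps the exact solution within $O(\rho)$ of the approximate one, so it cannot blow up. Hence $\ell$ and $\ell-\xi_0f_k$ stay positive on $\Omega$, and $|\tilde\theta_k-\theta_k|\lesssim\rho$ there.

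The functions $q_k=e^{\tilde\theta_k}$ are additive if $\xi_0=0$, and multiplicative with $\alpha=-1/\xi_0$ otherwise. Their log-ratios are analytic and nonconstant, so their level sets are null.

**Step 5: regret.** Let $h_c=\operatorname{argmax}_kc_kq_k$. Suppose that at some point $h_c$ predicts $j$, while $\operatorname{argmax}_kc_kp_k=i\ne j$. Then $c_i,c_j>0$ and $|L_{ij}+\log(c_i/c_j)|\lesssim\rho$ there. So the loss $c_ip_i-c_jp_j$ at that point is $O(\rho)$.

The set of such points has volume $O(\rho)$. Indeed, $\Omega$ is covered by boundedly many convex pieces, on each of which a fixed directional derivative of $L_{ij}$ is at least $1/(2B)$. Thus $h_c$ has regret $O(\rho^2)$, uniformly in $c$. For positive $c$, the $h_c$ form a $K$-scalar family, and Lemma B.3 completes the proof. □

## F. Proofs for Coverage Constraints

### F.1. Proof of Theorem 4.2

If $p_k=\mu\ell_k$, the metric $\sum_{ij}M_{ij}C_{ij}$ is maximized by the head with scores $s_j=\sum_iM_{ij}\pi_i\ell_i$. So 2 implies 3. Clearly 3 implies 1.

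Assume statement 1. Taking $\lambda=0$ and applying Appendices C and D, we find that $\eta$ is analytic and that some triangle is split. So the Jacobian of $\eta$ has rank at least two. Call a pair $i,j$ *independent* if $\nabla\eta_i$ and $\nabla\eta_j$ are linearly independent somewhere, and fix such a pair.

Let $a,b>0$ and $u=a\eta_i-b\eta_j$. This function is analytic and nonconstant. Optimality for linear metrics passes to limits of their coefficients, so zero weights are allowed in (3). For a level $t$, with positive and negative parts $t_+$ and $t_-$, apply Lemma B.1 to
$$G_i=(a\eta_i+t_-)\,p,\qquad G_j=(b\eta_j+t_+)\,p,\qquad G_k=0\ \text{ otherwise}.$$
Since $G_i-G_j=(u-t)p$, Lemma B.2 shows that $u$ is flat.

We may therefore apply Theorem C.3 to the four functions $\theta_m=m\eta_i-m^2\eta_j$, for $m=1,\dots,4$. This system is not single-index, because the pair is independent. It is not multiplicative either. If it were, residues would show that $\theta_2-\theta_1$, $\theta_3-\theta_1$ and $\theta_4-\theta_1$ are linearly independent, whereas they lie in the span of $\eta_i$ and $\eta_j$. So it is additive. Hence $\eta_i$ and $\eta_j$ are ratios of affine functions with a common positive denominator $\ell$.

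By analyticity, any other nonconstant $\eta_k$ forms an independent pair with $\eta_i$ or with $\eta_j$. A nonconstant ratio of affine functions determines its denominator up to scale, so $\eta_k$ also has denominator $\ell$. A constant $\eta_k$ can be written over $\ell$ as well. Thus $\ell_k=\ell\eta_k/\pi_k$ is affine and positive for every $k$, and $p_k=(p/\ell)\,\ell_k$. □

### F.2. Proof of Proposition 4.3

The achievable confusion matrices form a compact convex set, and uniform guessing is strictly feasible. So there are optimal Lagrange multipliers $\lambda\ge0$. Up to a constant, the Lagrangian is $\int G_{h(z)}(z)\,dz$, where $G_k=p_k/K+\lambda_kp$.

We claim that if $\kappa=\lambda_i-\lambda_j>0$, then $G_i=G_j$ cannot hold on a nonempty relatively open piece of a hyperplane. After division by $p_j$, the equality reads
$$\frac1Ke^{f_i-f_j}+\kappa\sum_k\pi_ke^{f_k-f_j}=\frac1K .$$
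Differentiate twice in any direction within the hyperplane. All coefficients are positive, so every $f_k-f_j$ is constant along the hyperplane. The gradients of the $f_k$ then lie on one line, contrary to the hypothesis.

The functions $G_k/\mu$ are analytic. They are pairwise distinct, by the claim and Assumption 2.1. So ties are null, and the constrained optimum is $\operatorname{argmax}_kG_k$ almost everywhere. This classifier is feasible, so each of its open cells $A_k$ is nonempty. The $\lambda_k$ are not all equal, since the unconstrained optimum is infeasible.

Suppose that feasible heads approach the constrained optimum. Then they also approach the maximum of the Lagrangian. By Lemma B.1, any two cells are separated by a hyperplane. Remove these finitely many hyperplanes from $\Omega$. Each remaining component meets exactly one cell $A_k$, and $G_k$ is maximal throughout that component.

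Join two cells with different multipliers by a path in $\Omega$ that crosses the hyperplanes one at a time. At some crossing, the maximal class changes from $i$ to $j$ with $\lambda_i\ne\lambda_j$. By continuity, $G_i=G_j$ on a relatively open piece of that hyperplane. This contradicts the claim. □
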